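# Universally qualified convex functions and their domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** The asymmetric sum rule of Correa, Hantoute and López expresses $\partial(f+g)$ through the approximate subdifferential of $f$ and the exact subdifferential of $g$. We ask which sets are domains of proper lower semicontinuous convex functions $g$ on a Banach space for which this rule holds with every such $f$. Every such domain has nonempty relative interior. In finite dimensions these domains are exactly the nonempty convex sets with countably many faces. In a space containing no copy of $c_0$, a nonempty closed bounded convex set is such a domain if and only if it is finite-dimensional and has countably many extreme points. This equivalence fails in every space containing $c_0$. The proof rests on a covering theorem for boundaries of convex bodies.

*Keywords:* Convex functions; subdifferential calculus rules; relative interior; faces; d.c. surfaces; spaces not containing $c_0$.

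## 1. Introduction

Let $X$ be a real Banach space and let $\Gamma_0(X)$ be the family of proper lower semicontinuous (lsc) convex functions on $X$. The Moreau–Rockafellar rule $\partial(f+g)=\partial f+\partial g$ requires a qualification condition, such as those of [1,12]. In contrast, the formula of Hiriart-Urruty and Phelps [8],

$$\partial(f+g)(x)=\bigcap_{\varepsilon>0}\operatorname{cl}\big(\partial_\varepsilon f(x)+\partial_\varepsilon g(x)\big),\tag{1}$$

is valid for all $f,g\in\Gamma_0(X)$. Correa, Hantoute and López [4, Theorem 12] found a rule lying between these two, namely

$$\partial(f+g)(x)=\bigcap_{\varepsilon>0}\operatorname{cl}\big(\partial_\varepsilon f(x)+\partial g(x)\big).\tag{2}$$

They call $g$ the *qualified function*. In our setting, their theorem gives (2) at $x\in\operatorname{dom}g$ when either

$$\mathbb R_+\big(\operatorname{epi}g-(x,g(x))\big)\ \text{ is closed}\tag{3}$$

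or

$$\operatorname{dom}f\cap\operatorname{ri}(\operatorname{dom}g)\neq\emptyset.\tag{4}$$

Condition (3) does not involve $f$. Hence some functions $g$, the polyhedral ones for instance, satisfy (2) at every point and for every $f\in\Gamma_0(X)$. We call them *universally qualified*. The domain of $g$ usually represents a constraint, so it is natural to ask:

*Which convex sets are domains of universally qualified functions?*

The values of $g$ are free in this question, and they matter. The indicator function of a compact convex set in $\mathbb R^n$ is universally qualified only if the set is a polytope. However, the growth of $g$ can compensate for a lack of polyhedrality of its domain. We determine how far this is possible in finite dimensions, and for closed bounded domains in spaces not containing $c_0$.

Our first result, Theorem 3, holds in every Banach space and is a converse to (4). If some point $z\in\operatorname{dom}g$ has the property that $z\in\operatorname{dom}f$ guarantees (2) at all points, then $\operatorname{ri}(\operatorname{dom}g)\ne\emptyset$. So, when the relative interior is empty, no generalized interior can usefully replace it in (4), even for one particular $g$.

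Next, Theorem 8 shows that a nonempty convex set $D\subset\mathbb R^n$ is the domain of a universally qualified function if and only if

$$D\ \text{ has countably many faces.}$$

The function can then be chosen to satisfy (3) at every point of $D$. For example, an open disc together with any countable subset of its boundary is admissible, while the closed disc is not.

The main result is Theorem 12. If $X$ contains no isomorphic copy of $c_0$, then a nonempty closed bounded convex set $D\subset X$ is the domain of a universally qualified function if and only if

$$\dim D<\infty\ \text{ and }\ D\text{ has countably many extreme points.}$$

This applies to reflexive spaces and to $L^1$. The statement is false in every space containing $c_0$.

The closest earlier results belong to the geometry of Banach spaces. Klee [9] characterized polytopes by the closedness of their cones of feasible directions (see also [11]), and Fonf [6] proved that infinite-dimensional polyhedral spaces contain $c_0$. Together, these results treat indicator functions of bounded convex bodies. Following work of Lindenstrauss and Phelps [10], Fonf [7] also proved that, in a separable infinite-dimensional space without $c_0$, the polar of a bounded convex neighborhood of the origin has uncountably many $w^*$-exposed points.

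These results concern the corners of the body itself, whereas a function can have singularities at points where its domain is smooth. We therefore prove a covering theorem (Theorem 11): in an infinite-dimensional Banach space without $c_0$, countably many closed hyperplanes and countably many arbitrary d.c. surfaces of codimension two cannot cover the boundary of a bounded convex body. It contains the quoted result of [7].

Recent work on the sum rule includes criteria based on biconjugation [5] and exact finite-dimensional formulas based on facial reduction [13]. Both deal with a given pair of functions. To our knowledge, the question above has not been considered.

Section 2 fixes the notation and gives a pointwise test for qualification. Section 3 contains the results on domains. Section 4 draws the consequences for asymptotic optimality conditions.

## 2. Notation and preliminary results

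Throughout, $X$ is a real Banach space with closed unit ball $\mathbb B$, and $\theta$ denotes the zero vector. Closures in $X^*$ refer to the $w^*$-topology. On $\mathbb R^k$ we use the maximum norm $|\cdot|$. Countable sets may be finite.

We write $\mathrm I_A$, $\sigma_A$ and $\mathrm N_A$ for the indicator function, the support function and the normal cone of $A$. The set $\operatorname{ri}A$ is the interior of $A$ relative to its closed affine hull. If it is nonempty, then $\operatorname{aff}A$ is closed, so this agrees with the definition in [4].

A *face* of a convex set $D$ is a nonempty convex subset $F\subset D$ such that $y,z\in F$ whenever $y,z\in D$ and $]y,z[$ meets $F$. We denote by $L_F$ the linear subspace parallel to $\operatorname{aff}F$.

For $f\in\Gamma_0(X)$, $x\in\operatorname{dom}f$ and $\varepsilon\ge0$, we put

$$\partial_\varepsilon f(x):=\{x^*\in X^*\mid \langle x^*,y-x\rangle\le f(y)-f(x)+\varepsilon\ \text{ for all }y\in X\}$$

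and $\partial f:=\partial_0f$. These sets are empty outside $\operatorname{dom}f$. The conjugate of $f$ is $f^*$ and its directional derivative is $f'(x;\cdot)$. For $\varepsilon>0$ and $x\in\operatorname{dom}f$, the set $\partial_\varepsilon f(x)$ is nonempty and [15, Theorem 2.4.11]

$$\sigma_{\partial_\varepsilon f(x)}(u)=\inf_{s>0}\frac{f(x+su)-f(x)+\varepsilon}{s}.\tag{5}$$

We shall use the Bessaga–Pełczyński theorem [2] in the following form: *if $X$ contains no isomorphic copy of $c_0$ and the set of all finite sums $\pm y_1\pm\dots\pm y_n$ is bounded, then $\sum_n y_n$ converges.*

**Definition 1.** A function $g\in\Gamma_0(X)$ is *qualified at* $x\in\operatorname{dom}g$ if (2) holds at $x$ for every $f\in\Gamma_0(X)$. It is *universally qualified* if it is qualified at each point of its domain.

The inclusion "$\supset$" in (2) always holds, and both sides are empty when $x\notin\operatorname{dom}f\cap\operatorname{dom}g$. The next test follows from the support function arguments used in [4].

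**Proposition 2.** *For $g\in\Gamma_0(X)$ and $x\in\operatorname{dom}g$, the following are equivalent:*

(i) *$g$ is qualified at $x$;*

(ii) *$\theta\in\operatorname{cl}(\partial_\varepsilon f(x)+\partial g(x))$ for all $\varepsilon>0$, whenever $f\in\Gamma_0(X)$ is finite at $x$ and $x$ minimizes $f+g$;*

(iii) *$\partial g(x)\ne\emptyset$ and $g'(x;\cdot)=\sigma_{\partial g(x)}$;*

(iv) *$g'(x;\cdot)$ is lsc.*

*In* (ii) *it suffices to consider functions $f$ that are affine on a possibly degenerate closed segment and equal to $+\infty$ elsewhere.*

**Proof.** Clearly (i) implies (ii).

Assume (ii). Taking $f=\mathrm I_{\{x\}}$ gives $\partial g(x)\neq\emptyset$. Given $u\ne\theta$ and a real number $\alpha\le g'(x;u)$, put $f(x+tu):=-\alpha t$ for $t\in[0,1]$ and $f:=+\infty$ elsewhere. Then $x$ minimizes $f+g$, so

$$0\le\sigma_{\partial_\varepsilon f(x)}(u)+\sigma_{\partial g(x)}(u)\le-\alpha+\varepsilon+\sigma_{\partial g(x)}(u)\quad\text{for all }\varepsilon>0.$$

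Thus $g'(x;\cdot)\le\sigma_{\partial g(x)}$. The reverse inequality always holds, and (iii) follows.

Assume (iii), and take $x^*\in\partial(f+g)(x)$, $u\in X$ and $\varepsilon>0$. For $0<t\le s$ we have

$$\langle x^*,u\rangle\le\frac{f(x+su)-f(x)+\varepsilon}{s}+\frac{g(x+tu)-g(x)}{t}.$$

Letting $t\downarrow0$ and using (5), we get $\langle x^*,u\rangle\le\sigma_{\partial_\varepsilon f(x)+\partial g(x)}(u)$. Separation gives (i).

Finally, (iii) obviously implies (iv). Under (iv), the function $g'(x;\cdot)$ is lsc, convex, positively homogeneous and zero at $\theta$. It is therefore the support function of the nonempty set of its continuous linear minorants, which is $\partial g(x)$. $\square$

Condition (3) implies (iv), by [4, Proposition 7]. For the indicator function of a closed convex set $C$, both conditions say that $\mathbb R_+(C-x)$ is closed.

By (iv), universal qualification also *passes to sections*: if $g$ is universally qualified, $z\in\operatorname{dom}g$ and $Z$ is a closed subspace, then $g(z+\cdot)|_Z$ is universally qualified on $Z$.

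## 3. The admissible domains

We first show that a single qualifying point forces the relative interior to be nonempty. The series in the proof is of the kind used to construct quasi-relative interior points in [3].

**Theorem 3.** *For $g\in\Gamma_0(X)$, the following are equivalent:*

(i) *$\operatorname{ri}(\operatorname{dom}g)\neq\emptyset$;*

(ii) *there is $z\in\operatorname{dom}g$ such that* (2) *holds at every $x\in X$ for every $f\in\Gamma_0(X)$ with $z\in\operatorname{dom}f$.*

**Proof.** Put $D:=\operatorname{dom}g$. Under (i), the set $\operatorname{aff}D$ is complete, so $g|_{\operatorname{aff}D}$ is continuous on $\operatorname{ri}D$. By [4, Theorem 12(ii)], every $z\in\operatorname{ri}D$ satisfies (ii).

Now assume (ii), with $z=\theta$ and $g(\theta)=0$, and suppose that $\operatorname{ri}D=\emptyset$. The closed convex set $C:=\{y\in\mathbb B\mid g(y)\le1\}$ has the same closed linear span $Y$ as $D$, and $Y\setminus C$ is dense in $Y$.

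We first pass to a separable subspace. Put $Z_1:=\{\theta\}$. Given a separable subspace $Z_n\subset Y$, choose a countable subset of $Y\setminus C$ whose closure contains $Z_n$. This subset lies in the closed span $Z_{n+1}$ of countably many points of $C$. Then $Z:=\operatorname{cl}\bigcup_nZ_n$ is the closed span of a sequence $(c_k)\subset C$, and $Z\setminus C$ is dense in $Z$.

For $t\in\,]0,1[^{\mathbb N}$, put

$$x(t):=\sum_{k\ge1}2^{-k-1}t_kc_k,$$

so that $2x(t)\in C\cap Z$. The function $t\mapsto g(x(t))$ is finite, Borel and convex in each variable. The set where its $k$th partial derivative fails to exist is Borel and has countable sections in the $k$th variable. By Fubini's theorem, it is null for the product Lebesgue measure. We may thus fix $x=x(t)$ with $g'(x;c_k)=-g'(x;-c_k)$ for every $k$. Consequently,

$$\text{all elements of }\partial g(x)\text{ have the same restriction to }Z.\tag{6}$$

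Since $\|x\|\le1/2$ and $g(x)\le1/2$, we have $\mathbb R_+(D-x)=\mathbb R_+(C-x)$. The closed convex set $(C\cap Z)-x$ has empty interior in $Z$, so by Baire's theorem it is not absorbing in $Z$. Hence there is

$$u\in Z\setminus\mathbb R_+(D-x).$$

As $\theta,2x\in D$, the convex cone $\mathbb R_+(D-x)$ contains $\mathbb Rx$. Therefore $u\notin\mathbb Rx$, and $x+w+\tau u\notin D$ for all $w\in\mathbb Rx$ and $\tau>0$. Again because $\theta,2x\in D$, there is a linear form $\ell$ on $\mathbb Rx$ with $g(x+w)\ge g(x)+\ell(w)$ for all $w\in\mathbb Rx$.

For $\beta\in\mathbb R$, define $f_\beta\in\Gamma_0(X)$ by

$$f_\beta(x+w+\tau u):=-\ell(w)-\beta\tau\qquad(w\in\mathbb Rx,\ \tau\ge0),$$

and $f_\beta:=+\infty$ elsewhere. This function is finite at $\theta$, and $x$ minimizes $f_\beta+g$. By (ii), with $\varepsilon=1$, the set $\partial g(x)$ is nonempty and

$$0\le-\beta+1+\sigma_{\partial g(x)}(u).$$

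The last term is finite by (6), while $\beta$ is arbitrary. This is a contradiction. $\square$

**Corollary 4.** *Let $g$ be universally qualified. Then every face $F$ of $\operatorname{dom}g$ has nonempty relative interior; in particular, $L_F$ is closed. The relative interiors of the faces form a partition of $\operatorname{dom}g$.*

**Proof.** Put $D:=\operatorname{dom}g$ and let $M$ be the closed affine hull of $F$. By Theorem 3 applied to the section of $g$ along $M$, the interior $U$ of $D\cap M$ relative to $M$ is nonempty.

If $F\cap U$ were empty, a closed hyperplane of $M$ would separate these sets. As $F\subset\operatorname{cl}U$, the hyperplane would contain $F$, contrary to the definition of $M$. So the face $F$ meets $U$. This gives $F=D\cap M$ and $\operatorname{ri}F=U$.

The smallest face containing $x\in D$ is

$$F_x=\{y\in D\mid x+s(x-y)\in D\text{ for some }s>0\}.$$

If $y\in\operatorname{ri}F_x$, then $x$ is a convex combination of $y$, with positive weight, and another point of $F_x$. Hence $x\in\operatorname{ri}F_x$. Conversely, $x\in\operatorname{ri}F$ implies $F\subset F_x\subset F$. $\square$

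The following lemma says that a qualified function is singular in all directions transversal to a face.

**Lemma 5.** *Let $g$ be qualified at $x$, and let $F$ be a face of $\operatorname{dom}g$ containing $x$. If $T:\mathbb R^m\to X$ is linear and $Tt\notin L_F$ for all $t\ne\theta$, then $T^*(\partial g(x))$ has nonempty interior in $\mathbb R^m$.*

**Proof.** Otherwise this nonempty convex set lies in a hyperplane, so $\langle\cdot,Tt\rangle$ is constant on $\partial g(x)$ for some $t\neq\theta$. By Proposition 2, both numbers $g'(x;\pm Tt)$ are finite. For small $s>0$ the points $x\pm sTt$ then belong to $\operatorname{dom}g$, and hence to $F$. Thus $Tt\in L_F$, a contradiction. $\square$

When $X$ is separable, we fix a countable dense set $X_0\subset X$. We denote by $\mathcal T_m$ the countable family of linear maps $\mathbb R^m\to X$ that send the canonical basis into $X_0$. If $L$ is a closed subspace of codimension at least $m$, then some $T\in\mathcal T_m$ satisfies $Tt\notin L$ for all $t\ne\theta$, because linear independence in $X/L$ is an open condition.

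The next proof adapts the classical argument showing that a convex body in $\mathbb R^n$ has countably many vertices.

**Proposition 6.** *If $X$ is separable and $g$ is universally qualified, then $\operatorname{dom}g$ has only countably many faces $F$ with $\operatorname{codim}L_F<\infty$.*

**Proof.** By Corollary 4, a face of codimension zero has interior points, so it equals $\operatorname{dom}g$.

Let $\operatorname{codim}L_F=m\geq1$, and choose $T\in\mathcal T_m$ with $X=L_F\oplus T(\mathbb R^m)$. The nonempty set $\operatorname{ri}F+T(\mathbb R^m)$ is open. Hence $x:=a+Tt\in\operatorname{ri}F$ for some $a\in X_0$ and $t\in\mathbb R^m$.

By Lemma 5, some $q\in\mathbb Q^m$ is interior to $T^*(\partial g(x))$. Then $t$ is the unique minimizer of $s\mapsto g(a+Ts)-\langle q,s\rangle$. So the triple $(a,T,q)$ determines $x$, and $x$ determines $F$ by Corollary 4. There are only countably many such triples. $\square$

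To construct qualified functions we need an elementary closedness criterion.

**Lemma 7.** *Let $q_k\to e$ in $\mathbb R^d$, and let $K$ be the convex cone generated by $e$ and the points $q_k$. If $-e\notin K$, then $K$ is closed.*

**Proof.** Let $\pi$ be the quotient map modulo the subspace $K\cap(-K)$. Then $\pi(K)\cap(-\pi(K))=\{\theta\}$ and $\pi(e)\ne\theta$. The set

$$Q:=\{\pi(e)\}\cup\{\pi(q_k)\mid\pi(q_k)\ne\theta\}$$

is therefore compact, and $\theta\notin\operatorname{co}Q$. It follows that $\pi(K)=\mathbb R_+\operatorname{co}Q$ is closed, and so is $K=\pi^{-1}(\pi(K))$. $\square$

We can now answer the question in finite dimensions. The set $D$ is not assumed to be closed or bounded.

**Theorem 8.** *For a nonempty convex set $D\subset\mathbb R^n$, the following are equivalent:*

(i) *$D$ is the domain of a universally qualified function;*

(ii) *$D$ is the domain of some $g\in\Gamma_0(\mathbb R^n)$ satisfying* (3) *at every $x\in D$;*

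(iii) *$D$ has countably many faces;*

(iv) *$D$ is the convex hull of a countable set.*

**Proof.** We know that (ii) implies (i), and Proposition 6 shows that (i) implies (iii).

The set $D$ is the union of the relative interiors of its faces [12, Theorem 18.2]. Each of these relative interiors is the convex hull of a countable dense subset of itself. Thus (iii) implies (iv).

Suppose that $D=\operatorname{co}\{p_k\mid k\ge1\}$, with repetitions allowed. Put $\gamma_k:=k(1+|p_k|)$ and

$$E:=\operatorname{co}\{(p_k,\gamma_k)\mid k\ge1\}+\mathbb R_+(\theta,1).$$

The vectors $\gamma_k^{-1}(1,p_k,\gamma_k)$ converge to $(0,\theta,1)$, and all have last coordinate $1$. By Lemma 7, they generate, together with their limit, a closed convex cone. The set $E$ is the section of this cone where the first coordinate equals $1$. Hence $E$ is closed, and it is the epigraph of a nonnegative function $g\in\Gamma_0(\mathbb R^n)$ with domain $D$.

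For $x\in D$, the convex cone $\mathbb R_+(E-(x,g(x)))$ is generated by $(\theta,1)$ and the vectors

$$\gamma_k^{-1}(p_k-x,\gamma_k-g(x)),$$

which converge to $(\theta,1)$. This cone does not contain $(\theta,-1)$, so it is closed by Lemma 7. This proves (ii). $\square$

We turn to infinite dimensions. By a *d.c. surface of codimension two* we mean a set $N=\varphi^{-1}(\theta)$, where each component of $\varphi:X\to\mathbb R^2$ is a difference of two Lipschitz convex functions and, for some linear map $T:\mathbb R^2\to X$,

$$\varphi(x+Tt)=\varphi(x)+t\quad\text{for all }x\text{ and }t.\tag{7}$$

A closed hyperplane has a description of the same form, with $\mathbb R$ in place of $\mathbb R^2$ and $\varphi$ continuous and affine.

Zajíček [14] used such surfaces to cover the singular points of continuous convex functions. The next proof adapts his idea to boundary points of the domain.

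**Proposition 9.** *Let $X$ be separable, and let $g$ be universally qualified with domain $D$. Then $D\setminus\operatorname{int}D$ is covered by countably many closed hyperplanes and countably many d.c. surfaces of codimension two.*

**Proof.** For $T\in\mathcal T_2$, $a\in\mathbb Q^2$ and $M\in\mathbb N$, put

$$h_{T,a,M}(y):=\sup\{\langle x^*,y\rangle-g^*(x^*)\mid x^*\in\operatorname{dom}g^*,\ \|x^*\|\le M,\ T^*x^*=a\},$$

provided that some $x^*$ satisfies these constraints. This function is majorized by $g$, so it is finite, convex and $M$-Lipschitz. Moreover,

$$h_{T,a,M}(y+Tt)=h_{T,a,M}(y)+\langle a,t\rangle.$$

For rational $s>0$, write $a_1:=a+(s,0)$ and $a_2:=a+(0,s)$. Whenever the three functions involved are defined, the map

$$\varphi:=s^{-1}\big(h_{T,a_1,M}-h_{T,a,M},\ h_{T,a_2,M}-h_{T,a,M}\big)$$

satisfies (7). This gives a countable family of surfaces.

Take $x\in D\setminus\operatorname{int}D$, and let $F$ be the face with $x\in\operatorname{ri}F$. Then $L_F$ is a proper closed subspace. If it has codimension one, then $x$ lies in the closed hyperplane $\operatorname{aff}F$. By Proposition 6 there are only countably many such hyperplanes.

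Otherwise, Lemma 5 provides $T$, $a$ and $s$ with $a,a_1,a_2\in T^*(\partial g(x))$. Let $M$ bound the norms of three corresponding subgradients. Each subgradient at $x$ satisfies $\langle x^*,x\rangle-g^*(x^*)=g(x)$, so all three functions defining $\varphi$ take the value $g(x)$ at $x$. Thus $\varphi(x)=\theta$. $\square$

We now show that, in the absence of $c_0$, such a family cannot cover the whole boundary of a bounded convex body. The use of signed sums and of the Bessaga–Pełczyński theorem is familiar from Fonf's work on countable boundaries; see [6]. To handle the surfaces, we choose the summands so that $\varphi$ has bounded variation along every sequence of partial sums.

Let $X$ be infinite-dimensional, and let $U\subset X$ be nonempty, bounded, open and convex. We write $K\pm y:=(K+y)\cup(K-y)$. For $r>0$, a finite set $K\subset U$ is an *$r$-trap* if there is a closed subspace $V$ of finite codimension such that

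$$K\pm y\not\subset U\quad\text{for every }y\in V\text{ with }\|y\|=r.\tag{8}$$

By convexity, (8) then holds for all $y\in V$ with $\|y\|\ge r$. A trap is nonempty. Property (8) is preserved if we replace $V$ by a smaller closed subspace of finite codimension. It is also preserved if we delete from $K$ the points $x$ with $x+r\mathbb B\subset U$.

**Lemma 10.** *Suppose that $X$ is infinite-dimensional and contains no isomorphic copy of $c_0$. Let $K$ be an $\eta$-trap, and let $N$ be a closed hyperplane or a d.c. surface of codimension two. Then, for every sufficiently small $r>0$, there is an $r$-trap $K'$ such that*

$$K'\subset K+3\eta\mathbb B\quad\text{and}\quad\operatorname{dist}(z,N)>4r\ \text{ for all }z\in K'.\tag{9}$$

**Proof.** Let $V$ be a subspace associated with $K$. Write $N=\varphi^{-1}(\theta)$, where $\varphi:X\to\mathbb R^k$, $k\in\{1,2\}$, and $T$ satisfy (7).

If $k=1$, we shrink $V$ so that $\varphi$ is constant along $V$, and put $\mathcal H:=\emptyset$. If $k=2$, let $\mathcal H$ be the list of the four convex functions defining $\varphi$. Let $\lambda>0$ be a common Lipschitz constant for $\varphi$ and the members of $\mathcal H$. Put $\Lambda:=0$ if $k=1$, and $\Lambda:=12\lambda\eta$ if $k=2$.

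Choose $\delta>0$ such that $\|Tt\|\le\eta$ and $K+Tt\subset U$ whenever $|t|\le\delta$. For every sufficiently small $r\in\,]0,\eta[$, the number $\rho:=4\lambda r$ satisfies

$$2\cdot5^k\,(\operatorname{card}K)\,(1+\Lambda/\rho)<(\delta/\rho)^k.\tag{10}$$

Fix such an $r$. The grid $G:=\rho\mathbb Z^k\cap[-\delta,\delta]^k$ has at least $(\delta/\rho)^k$ points. Suppose that no $r$-trap satisfies (9).

*Step 1: choice of the summands.* We construct vectors $y_1,y_2,\dots\in V$ of norm $r$. Given $y_1,\dots,y_n$, let $S_n$ be the set of sums $\pm y_1\pm\dots\pm y_n$, with $S_0:=\{\theta\}$. Put

$$K_n:=\big\{z\in K+T(G)+(S_n\cap2\eta\mathbb B)\ \big|\ z\in U,\ |\varphi(z)|>\rho\big\}.$$

This finite set satisfies (9), so it is not an $r$-trap.

For each $h\in\mathcal H$, select one subgradient of $h$ at each point of $K+S_n$. Let $V_n$ be the intersection of $V$ with the kernels of these finitely many functionals. Since $K_n$ is not an $r$-trap, there is $y_{n+1}\in V_n$ of norm $r$ such that

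$$K_n\pm y_{n+1}\subset U.\tag{11}$$

The subgradient inequality gives

$$h(x+s\pm y_{n+1})\ge h(x+s)\qquad(h\in\mathcal H,\ x\in K,\ s\in S_n).\tag{12}$$

*Step 2: a path along which $\varphi$ has bounded variation.* The series $\sum_ny_n$ diverges, so $\bigcup_nS_n$ is unbounded by the Bessaga–Pełczyński theorem. Hence there are $s_0=\theta,s_1,\dots,s_m$ with $s_{n+1}-s_n\in\{y_{n+1},-y_{n+1}\}$ and

$$\|s_n\|\le2\eta\ \ (n<m),\qquad2\eta<\|s_m\|\le3\eta.$$

Fix $x\in K$ and $\kappa\in\{-1,1\}$. We claim that

$$\sum_{n<m}|\varphi(x+\kappa s_{n+1})-\varphi(x+\kappa s_n)|\le\Lambda.\tag{13}$$

For $k=1$ every term is zero. For $k=2$, relation (12) shows that each of the four sequences $h(x+\kappa s_n)$, $h\in\mathcal H$, is nondecreasing. Its total variation is therefore $h(x+\kappa s_m)-h(x)\le3\lambda\eta$, and (13) follows.

*Step 3: a translation that avoids $N$.* In the sequence $\varphi(x+\kappa s_n)$, $0\le n\le m$, mark the first term. Then repeatedly mark the first later term at distance greater than $\rho$ from the last marked one. By (13), at most $1+\Lambda/\rho$ terms are marked, and every term is within $\rho$ of a marked one.

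A closed cube of radius $2\rho$ contains at most $5^k$ points of $G$. So at most $5^k(1+\Lambda/\rho)$ points $t\in G$ satisfy $|\varphi(x+\kappa s_n)+t|\le\rho$ for some $n$. Summing over $x$ and $\kappa$, and using (7) and (10), we find $t\in G$ with

$$|\varphi(x+Tt+\kappa s_n)|>\rho\qquad(x\in K,\ \kappa=\pm1,\ 0\le n\le m).\tag{14}$$

*Step 4: the contradiction.* We have $x+Tt+\kappa s_0\in U$. If $n<m$ and $x+Tt+\kappa s_n\in U$, then this point belongs to $K_n$ by (14). So $x+Tt+\kappa s_{n+1}\in U$ by (11). By induction $x+Tt+\kappa s_m\in U$, and therefore

$$x+\tfrac12\kappa s_m=\tfrac12(x+Tt+\kappa s_m)+\tfrac12(x-Tt)\in U.$$

Thus $K\pm s_m/2\subset U$, although $s_m/2\in V$ and $\|s_m/2\|>\eta$. This contradicts the fact that $K$ is an $\eta$-trap. $\square$

**Theorem 11.** *Let $X$ be an infinite-dimensional Banach space containing no isomorphic copy of $c_0$, and let $U\subset X$ be nonempty, bounded, open and convex. Let each of the sets $N_1,N_2,\dots$ be a closed hyperplane or a d.c. surface of codimension two. Then the boundary of $U$ is not contained in $\bigcup_jN_j$.*

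**Proof.** Any singleton $K_0\subset U$ is an $r_0$-trap when $r_0>\operatorname{diam}U$. By Lemma 10, we can inductively choose $r_j$-traps $K_j$ with

$$r_j\le r_{j-1}/4,\qquad K_j\subset K_{j-1}+3r_{j-1}\mathbb B,\qquad\operatorname{dist}(K_j,N_j)>4r_j.$$

At each step we delete superfluous points, so that every point of $K_j$ is within $r_j$ of $X\setminus U$.

The closed sets $A_j:=K_j+4r_j\mathbb B$ decrease, and $A_j\cap N_j=\emptyset$. Pick $x_j\in K_j$. The sequence $(x_j)$ is totally bounded, because its $j$th tail lies in $A_j$. Any cluster point lies on the boundary of $U$ and belongs to every $A_j$. Hence it belongs to no $N_j$. $\square$

**Remark 1.** Let $X$ be separable, infinite-dimensional and without $c_0$, and let $A$ be a closed bounded convex neighborhood of $\theta$. At a nonsmooth boundary point $x$ of $A$, the set $T^*(\mathrm N_A(x))$ has nonempty interior for some $T\in\mathcal T_2$. The construction in Proposition 9, applied to $\mathrm I_A$, therefore covers all such points by countably many d.c. surfaces. By Theorem 11, there are uncountably many tangent hyperplanes at smooth points. This is the result of [7] quoted in the introduction.

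We are ready for the main theorem.

**Theorem 12.** *Let $X$ be a Banach space containing no isomorphic copy of $c_0$. For a nonempty closed bounded convex set $D\subset X$, the following are equivalent:*

(i) *$D$ is the domain of a universally qualified function;*

(ii) *$D$ is the domain of some $g\in\Gamma_0(X)$ satisfying* (3) *at every $x\in D$;*

(iii) *$D$ is finite-dimensional and has countably many extreme points;*

(iv) *$D$ is the convex hull of a countable set.*

*On the other hand, every Banach space containing $c_0$ has an infinite-dimensional closed bounded convex subset satisfying* (i) *and* (ii).

**Proof.** We already know that (ii) implies (i).

Assume (i), with $D=\operatorname{dom}g$. By Theorem 3, there is $z\in\operatorname{ri}D$, and $L_D$ is closed. Suppose that $L_D$ is infinite-dimensional, and choose a separable infinite-dimensional closed subspace $Z\subset L_D$. The section $g(z+\cdot)|_Z$ is universally qualified. Its domain is closed and bounded, and has nonempty interior in $Z$. Proposition 9 then gives a covering of the boundary of this domain, which Theorem 11 forbids. So $D$ is finite-dimensional. Theorem 8, applied in $\operatorname{aff}D$, gives (iii).

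Minkowski's theorem shows that (iii) implies (iv).

Under (iv), the closed set $D$ is a countable union of polytopes. By Baire's theorem, one of them contains a nonempty relatively open subset of $D$. By convexity, this polytope has the same affine hull as $D$, so $D$ is finite-dimensional. We obtain (ii) by applying Theorem 8 in $\operatorname{aff}D$ and extending the resulting function by $+\infty$.

For the last assertion, let $D$ be the closed unit ball of $c_0$. For $x\in D$, only finitely many coordinates satisfy $|x_n|>1/2$. Consequently

$$\mathbb R_+(D-x)=\{u\in c_0\mid x_nu_n\le0\text{ whenever }|x_n|=1\},$$

which is closed. Thus $\mathrm I_D$ satisfies (3) at every point of $D$. This property is preserved by isomorphic embeddings. $\square$

**Remark 2.** Neither boundedness nor closedness can be omitted from Theorem 12. The zero function on $X$ is universally qualified. So is the function equal to $(1-\|x\|)^{-1}$ on the open unit ball and to $+\infty$ elsewhere, since it is continuous at each point of its domain.

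The next example shows that the countability of faces in Theorem 8 fails for suitable domains in every infinite-dimensional Banach space.

**Example 1.** *Every infinite-dimensional Banach space contains a closed convex set $C$ with uncountably many faces such that $\mathrm I_C$ is universally qualified.*

Take a biorthogonal sequence $(e_n,e_n^*)$ with $\|e_n^*\|=1$, and numbers $\alpha_n>0$ with $\sum_n\alpha_n\|e_n\|<\infty$. Write $x_n:=\langle e_n^*,x\rangle$, $\pi_nx:=(x_1,\dots,x_n)$ and $Q_n:=\prod_{i\le n}\{0,\alpha_i\}$.

We define polytopes $P_n\subset\mathbb R^n$ that have every point of $Q_n$ as a vertex. Put $P_1:=[0,\alpha_1]$. Given $P_n$ and $v\in Q_n$, choose an affine function $\ell_v$ with $\ell_v(v)=0$ and $\ell_v\ge|\cdot-v|$ on $P_n$. Set $\psi_n:=n\min_{v\in Q_n}\ell_v$ and

$$P_{n+1}:=\{(\xi,\tau)\mid\xi\in P_n,\ -\psi_n(\xi)\le\tau\le\alpha_{n+1}+\psi_n(\xi)\}.$$

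Let $C:=\bigcap_n\pi_n^{-1}(P_n)$. For each $\omega\in\prod_n\{0,\alpha_n\}$, the set $\{x\mid x_n=\omega_n\text{ for all }n\}$ contains $\sum_n\omega_ne_n$ and is a face of $C$. These faces are distinct.

Now let $x\in C$ and $u\in\operatorname{cl}\mathbb R_+(C-x)$. We show that $x+tu\in C$ for some $t>0$. This is clear if all $u_n$ vanish, so assume otherwise. Since $P_n$ is a polytope, for each fixed $n$ we have $\pi_n(x+tu)\in P_n$ for all small $t>0$. It therefore suffices to find $n_0$ and $t_0>0$ such that

$$\pi_n(x+tu)\in P_n\ \Longrightarrow\ \pi_{n+1}(x+tu)\in P_{n+1}\qquad(n\ge n_0,\ 0<t\le t_0).\tag{15}$$

We use the estimate $\psi_n(\xi)\ge n\operatorname{dist}(\xi_i,\{0,\alpha_i\})$, valid for $\xi\in P_n$ and $i\le n$.

Suppose first that $x_i\notin\{0,\alpha_i\}$ for some $i$. Then there are $c>0$ and $t_0\in\,]0,1]$ such that, for $n\geq i$ and $t\le t_0$, the premise of (15) gives $\psi_n(\pi_n(x+tu))\ge nc$. So (15) holds once $nc\ge\|x\|+\|u\|$.

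Otherwise $x_n\in\{0,\alpha_n\}$ for every $n$. Choose $i$ with $u_i\ne0$, and put $t_0:=\alpha_i/(2|u_i|)$. For $n\ge\max\{i,\|u\|/|u_i|\}$ and $t\le t_0$, the premise gives

$$\psi_n(\pi_n(x+tu))\ge nt|u_i|\ge t|u_{n+1}|,$$

and (15) follows again. Hence $\mathbb R_+(C-x)$ is closed for every $x\in C$.

## 4. Application to optimization

Consider the problem

$$(P)\qquad\text{Min }f(x)\quad\text{s.t. }x\in F,$$

where $F\subset X$ is nonempty, closed and convex, and $f\in\Gamma_0(X)$. The asymptotic multiplier rule of [4, Theorem 25] is derived from the condition

$$\theta\in\operatorname{cl}\big(\partial_\varepsilon f(\bar x)+\mathrm N_F(\bar x)\big)\quad\text{for all }\varepsilon>0.\tag{16}$$

This condition is always sufficient for $\bar x\in F\cap\operatorname{dom}f$ to solve $(P)$. It is necessary when $\operatorname{dom}f$ meets $\operatorname{ri}F$. We say that (16) is *necessary for $f$* if it holds at every solution $\bar x\in F\cap\operatorname{dom}f$.

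The following corollary limits the ways in which the relative interior assumption can be relaxed. Its last part shows that, for bounded infinite-dimensional feasible sets in spaces without $c_0$, it does not help to replace $\mathrm I_F$ by another function with the same domain.

**Corollary 13.** *Let $F$ be a nonempty closed convex subset of a Banach space $X$.*

(i) *There is $z\in F$ such that* (16) *is necessary for every $f\in\Gamma_0(X)$ finite at $z$ if and only if $\operatorname{ri}F\ne\emptyset$.*

*Assume in addition that $F$ is bounded and that $X$ contains no isomorphic copy of $c_0$.*

(ii) *Condition* (16) *is necessary for every $f\in\Gamma_0(X)$ if and only if $F$ is the convex hull of a finite set.*

(iii) *Let $F$ be infinite-dimensional, and let $g\in\Gamma_0(X)$ have domain $F$. Then there are a function $f$, affine on a possibly degenerate closed segment and equal to $+\infty$ elsewhere, a minimizer $\bar x\in F\cap\operatorname{dom}f$ of $f+g$, and $\varepsilon>0$ such that*

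$$\theta\notin\operatorname{cl}\big(\partial_\varepsilon f(\bar x)+\partial g(\bar x)\big).$$

**Proof.** Condition (16) is necessary for all the functions $f-x^*$, $x^*\in X^*$, exactly when (2) holds at every point for $f$ and $g=\mathrm I_F$. Hence (i) follows from Theorem 3.

By Proposition 2, the first property in (ii) means that $\mathrm I_F$ is universally qualified, that is, $\mathbb R_+(F-x)$ is closed for all $x\in F$. By Theorem 12, this forces $F$ to be finite-dimensional. Klee's theorem [9] states that a compact convex subset of $\mathbb R^n$ is a polytope if and only if all these cones are closed. This gives (ii).

In (iii), Theorem 12 shows that $g$ is not qualified at some $\bar x\in F$. The last assertion of Proposition 2 then supplies $f$ and $\varepsilon$. $\square$

For instance, let $F:=\{u\in L^p[0,1]\mid0\le u\le1\}$ with $1\le p<\infty$. The constant function $1/2$ belongs to the quasi-relative interior of $F$, but $\operatorname{ri}F=\emptyset$. By Corollary 13(i), there is an objective function, finite at $1/2$, for which (16) fails at a solution of $(P)$.

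## References

[1] H. Attouch, H. Brézis, Duality for the sum of convex functions in general Banach spaces, in: Aspects of Mathematics and Its Applications, North-Holland, Amsterdam, 1986, pp. 125–133.

[2] C. Bessaga, A. Pełczyński, On bases and unconditional convergence of series in Banach spaces, Studia Math. 17 (1958) 151–164.

[3] J.M. Borwein, A.S. Lewis, Partially finite convex programming, part I: quasi relative interiors and duality theory, Math. Program. 57 (1992) 15–48.

[4] R. Correa, A. Hantoute, M.A. López, Weaker conditions for subdifferential calculus of convex functions, J. Funct. Anal. 271 (2016) 1177–1212.

[5] R. Correa, A. Hantoute, M.A. López, Convex regularization and subdifferential calculus, arXiv:2410.01436.

[6] V.P. Fonf, Polyhedral Banach spaces, Math. Notes 30 (1981) 809–813.

[7] V.P. Fonf, On exposed and smooth points of convex bodies in Banach spaces, Bull. London Math. Soc. 28 (1996) 51–58.

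[8] J.-B. Hiriart-Urruty, R.R. Phelps, Subdifferential calculus using ε-subdifferentials, J. Funct. Anal. 118 (1993) 154–166.

[9] V. Klee, Some characterizations of convex polyhedra, Acta Math. 102 (1959) 79–107.

[10] J. Lindenstrauss, R.R. Phelps, Extreme point properties of convex bodies in reflexive Banach spaces, Israel J. Math. 6 (1968) 39–48.

[11] K. Meng, V. Roshchina, X. Yang, On local coincidence of a convex set and its tangent cone, J. Optim. Theory Appl. 164 (2015) 123–137.

[12] R.T. Rockafellar, Convex Analysis, Princeton University Press, Princeton, NJ, 1970.

[13] M.S. Scott, Bilateral facial reduction: qualification-free subdifferential calculus and exact duality, arXiv:2510.12244.

[14] L. Zajíček, On the differentiation of convex functions in finite and infinite dimensional spaces, Czechoslovak Math. J. 29 (1979) 340–348.

[15] C. Zălinescu, Convex Analysis in General Vector Spaces, World Scientific, River Edge, NJ, 2002.
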